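# Legendre functions and the Fenchel calculus

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which classes of nonsmooth, nonconvex Legendre functions are stable under both addition and convolution. We work in finite dimension, with the Clarke subdifferential, and with functions which are finite and locally Lipschitzian together with their transforms. The class and its transform are required to be translation invariant convex cones containing open sets of quadratic forms. We show that the members of such a class are convex along one cone of directions and concave along another, that the subdifferential sum rule is exact, and that the method of characteristics is global for Hamiltonians in the transformed class. In dimension at most four, the class consists of convex-concave functions for a single decomposition of the space. In every higher dimension this can fail. More precisely, if the quadratic forms have signature $(k,m)$, such a decomposition always exists if, and only if, $\min(k,m)\le 1$ or $k=m=2$.

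**Key words:** characteristics, convolution, Ekeland function, Legendre function, Legendre transform, saddle function, subdifferential

**Mathematics Subject Classification:** 49J52, 49N15, 49J35, 26B25, 15A63

## 1 Introduction

Much of the usefulness of convex duality comes from its calculus: the sum and the infimal convolution of convex functions are convex, and conjugacy exchanges the two operations. Following Ekeland [6], Penot [13] has introduced Ekeland functions and generalized Legendre functions, which have a single-valued transform without being convex or smooth. He has also defined a substitute $\Box_\partial$ for the infimal convolution. However, a sum of Legendre functions need not be an Ekeland function. Accordingly, the rules of [13, Section 4.3] are conditional: they assume that the convolution is well defined, or that the sum is an Ekeland function.

The question considered here is the following: *in which classes of Legendre functions can both operations be performed without restriction?* We call them Fenchel classes. The precise definition (Definition 2.2) concerns finite, locally Lipschitzian functions on a finite dimensional space. It also requires invariance under translations and positive multiples, and the presence of an open set of quadratic forms. Under growth conditions, convex functions, concave functions and the saddle functions of Rockafellar [14, Part VII] provide examples. Are there essentially different ones?

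The answer has two parts. First, every Fenchel class consists of functions which are convex along a cone $P$ and concave along a cone $N$, with $P+N$ the whole space (Theorem 3.4). These cones, which need not be convex, are determined by a convex cone of operators whose inverses also form a convex cone. Conversely, every open cone of operators of this kind yields a Fenchel class, in which the transform is given by a minimax formula (Theorem 3.2).

Second, we determine the signatures for which $P$ and $N$ can always be replaced with linear subspaces (Theorem 4.4). This is the case up to dimension four. From dimension five on, there are Fenchel classes containing smooth functions which are not saddle functions in any linear coordinates.

The closest work we know, besides [13], is that of Limouzineau [11]. She lifts the sum, the convolution and the transform to Legendrian submanifolds. She notes that the class of generating functions she uses is not stable under sums unless the Morse index is extremal, and she leaves open the description of a maximal stable class. Our question concerns single-valued functions and involves no selector. For the related problem of common Lyapunov solutions for matrices and their inverses, see [5].

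Several known ideas are used in the proofs. The bundle of negative eigenspaces in Lemma 2.4 comes from Agrachev's study of systems of quadrics [1]. We borrow a surjectivity argument from Minty [12] and a two-sided regularization from Lasry and Lions [10]. The signature $(2,2)$ depends on a difficult theorem of Khovanskii and Novikov [8], which is recalled in Section 4.2.

In the sequel $X$ is a Euclidean space of dimension $n$ and $Y$ is its dual, identified with $X$ when convenient. For a symmetric operator $A:X\to Y$ we set $q_A(x):=\frac12\langle Ax,x\rangle$. An invertible $A$ has *signature* $(k,m)$ if it has $k$ positive and $m$ negative eigenvalues. A function is a *saddle function* for the decomposition $X=U\oplus V$ if it is convex on the translates of $U$ and concave on the translates of $V$. One of the two subspaces may be $\{0\}$.

The symbol $\partial$ denotes the Clarke subdifferential [4]. For a locally Lipschitzian $f$, the set $\partial f(x)$ is the convex hull of the limits of derivatives at points tending to $x$. The multimap $\partial f$ is locally bounded, with closed graph and nonempty convex values, and $\partial f(x)$ contains $0$ at a local minimizer or maximizer. One has $\partial(f+g)\subset\partial f+\partial g$, with equality if $g$ is of class $C^1$.

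Section 2 contains the definitions and a linking lemma. Sections 3 and 4 give the two parts of the answer. Section 5 draws the consequences for convolutions and characteristics.

## 2 Preliminaries: Fenchel classes and Fenchel cones

Recall from [13] that $f$ is an *Ekeland function* if, for $y\in\partial f(X)$, the number $f^E(y):=\langle x,y\rangle-f(x)$ does not depend on the choice of $x\in(\partial f)^{-1}(y)$. The next notion is [13, Definition 4.6], restricted to finite, locally Lipschitzian pairs.

**Definition 2.1** *A locally Lipschitzian function $f:X\to\mathbb R$ is a Legendre function if there is a locally Lipschitzian function $f^L:Y\to\mathbb R$ such that the relations $y\in\partial f(x)$ and $x\in\partial f^L(y)$ are equivalent and imply $f(x)+f^L(y)=\langle x,y\rangle$.*

Then $\partial f(X)=Y$, $f$ is an Ekeland function, $f^L=f^E$ and $(f^L)^L=f$. The form $q_A$ is a Legendre function if, and only if, $A$ is invertible, and then $q_A^L=q_{A^{-1}}$.

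**Definition 2.2** *A set $\mathcal F$ of Legendre functions on $X$ is a Fenchel class if*

*(F1) both $\mathcal F$ and $\mathcal F^L:=\{f^L:f\in\mathcal F\}$ are stable under sums, multiplication by positive numbers and translations $f\mapsto f(\cdot+a)$;*

*(F2) the set $\{A:q_A\in\mathcal F\}$ has nonempty interior in the space of symmetric operators.*

Then $\mathcal F^L$ is a Fenchel class on $Y$. The set in (F2) is convex and consists of invertible operators. These operators therefore have a common signature, called the *signature of $\mathcal F$*. We shall see in Proposition 5.1 that addition in $\mathcal F^L$ corresponds to $\Box_\partial$ in $\mathcal F$.

The first two examples are special cases of Theorem 3.2.

**Example 1.** The finite convex functions satisfying $f(x)/|x|\to+\infty$ as $|x|\to\infty$ form a Fenchel class of signature $(n,0)$.

**Example 2.** The finite functions $f$ on $U\times V$ such that all $f(\cdot,v)$ and all $-f(u,\cdot)$ are as in Example 1 form a Fenchel class of signature $(\dim U,\dim V)$.

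**Example 3.** On $\mathbb R^2$ consider the functions $f(x)=\lambda x_1x_2+b(x_1)+cx_2$, with $\lambda>0$, $c\in\mathbb R$ and $b$ of class $C^1$. They are Legendre functions, with
$$f^L(y)=\lambda^{-1}y_1(y_2-c)-b(\lambda^{-1}(y_2-c)),$$
and (F1) holds. The function $x_1x_2+x_1^3$ is not a saddle function for any decomposition. Thus (F2) cannot be omitted from Theorem 4.4.

The infinitesimal counterpart of a Fenchel class is the following object.

**Definition 2.3** *A Fenchel cone is a nonempty open convex cone $K$ of invertible symmetric operators from $X$ to $Y$ such that $K^{-1}:=\{A^{-1}:A\in K\}$ is convex. We set*
$$P_K:=\{x:q_A(x)\ge0\ \ \forall A\in K\},\qquad N_K:=\{x:q_A(x)\le0\ \ \forall A\in K\}.$$

Thus $K$ is stable under sums and under the parallel sums $(A^{-1}+B^{-1})^{-1}$ of [2]. When $K$ is fixed, we write $P,N$ for $P_K,N_K$, and $P',N'$ for the cones associated with $K^{-1}$. They are closed and stable under multiplication by all real numbers. Since $K$ is open, each $q_A$ with $A\in K$ is positive on $P\setminus\{0\}$ and negative on $N\setminus\{0\}$. Hence $P\cap N=\{0\}$, and by compactness there is $\gamma>0$ such that
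$$|p|\le\gamma|p+\nu|\qquad\forall p\in P,\ \nu\in N.\tag{1}$$

**Lemma 2.4** *For every Fenchel cone one has $P+N=X$. More precisely,*
$$(P\cap\eta^\perp)+N=X\quad\forall\eta\in N',\qquad P+(N\cap\eta^\perp)=X\quad\forall\eta\in P'.$$

**Proof.** Let $C$ be any nonempty convex set of nondegenerate quadratic forms with $j$ negative eigenvalues on a Euclidean space $E$. Let $Z$ be the set on which all of them are nonnegative. We claim that $Z$ is the zero set of a continuous odd map $E\to\mathbb R^j$.

The negative spectral subspaces form a vector bundle over $C$, which is trivial since $C$ is convex. Composing the spectral projections with a trivialization, we get linear maps $T_q:E\to\mathbb R^j$, continuous in $q\in C$, such that $q\ge0$ on $\ker T_q$. A partition of unity on $E\setminus Z$ gives a continuous map $x\mapsto q_x\in C$ with $q_x(x)<0$. Replacing $q_x$ with $\frac12(q_x+q_{-x})$, we may suppose this map is even. The map equal to $d(x,Z)\,T_{q_x}x/|T_{q_x}x|$ outside $Z$ and to $0$ on $Z$ proves the claim.

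Let $(k,m)$ be the signature of $K$. The claim gives a continuous odd map $\Psi:X\to\mathbb R^k$ with zero set $N$. Given $\eta\in N'$, there is also a continuous odd map $\Phi:X\to\mathbb R^m$ with zero set $P\cap\eta^\perp$. For $\eta=0$ this is the claim. For $\eta\ne0$ and $A\in K$, the hyperplane $\eta^\perp$ is $q_A$-orthogonal to $A^{-1}\eta$, and $q_A(A^{-1}\eta)=q_{A^{-1}}(\eta)<0$. Thus $q_A$ has signature $(k,m-1)$ on $\eta^\perp$. We apply the claim in $\eta^\perp$, compose with the orthogonal projection onto $\eta^\perp$, and take $\langle\cdot,\eta\rangle$ as the last component of $\Phi$.

Given $x\in X$, the Borsuk-Ulam theorem provides a zero of the odd map
$$(p,t)\mapsto(\Phi(p),\Psi(tx-p))\in\mathbb R^n$$
on the unit sphere of $X\times\mathbb R$. Since $P\cap N=\{0\}$, one has $t\ne0$. Then $x=t^{-1}p+t^{-1}(tx-p)$ is the required decomposition. The second equality follows by changing $K$ into $-K$. $\square$

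## 3 The structure of Fenchel classes

### 3.1 From cones to classes

**Definition 3.1** *Let $K$ be a Fenchel cone. A locally Lipschitzian function $f:X\to\mathbb R$ is a $K$-saddle function if it is convex on every line with direction in $P$ and concave on every line with direction in $N$. We denote by $\mathcal F_K$ the set of $K$-saddle functions $f$ such that, for all $a\in X$ and $y\in Y$, the function $f-y$ is bounded below on $a+P$ and bounded above on $a+N$.*

By analogy with [13, Example 6], we write $y\in\partial_Kf(x)$ when
$$f(x+p)\ge f(x)+\langle p,y\rangle\quad\forall p\in P,\qquad f(x+\nu)\le f(x)+\langle\nu,y\rangle\quad\forall\nu\in N.\tag{2}$$

**Theorem 3.2** *Let $K$ be a Fenchel cone.*

*(a) For every $K$-saddle function $f$ one has $\partial f=\partial_Kf$, and $f+q_A\in\mathcal F_K$ for all $A\in K$.*

*(b) $\mathcal F_K$ is a Fenchel class and $(\mathcal F_K)^L=\mathcal F_{K^{-1}}$. For $f\in\mathcal F_K$ and $y\in Y$ one has*
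$$f^L(y)=\min_{a\in X}\ \sup_{z\in a+P}\big(\langle z,y\rangle-f(z)\big)=\max_{a\in X}\ \inf_{z\in a+N}\big(\langle z,y\rangle-f(z)\big).\tag{3}$$

**Proof.** Fix $A\in K$.

*Step 1.* Let $f$ be a $K$-saddle function. At a point of differentiability one has $f'(x)\in\partial_Kf(x)$. Since $\partial_Kf$ has a closed graph and convex values, $\partial f\subset\partial_Kf$. In particular, at every point (2) holds for some $y$. As $q_A$ and $-q_A$ grow quadratically on $P$ and $N$ respectively, $f+q_A\in\mathcal F_K$.

*Step 2.* Let $f\in\mathcal F_K$. We show that $(\partial f)^{-1}$ is bounded on bounded sets and has nonempty values.

Given $r>0$, apply Definition 3.1 with $a=0$ to finitely many linear forms whose maximum majorizes $(r+1)|\cdot|$. We get $c>0$ such that
$$f(p)\ge(r+1)|p|-c\quad\forall p\in P,\qquad f(\nu)\le c-(r+1)|\nu|\quad\forall\nu\in N.$$
The same inequalities hold for $g:=f+tq_A$, $t\ge0$. Let $|y|\le r$ and $y\in\partial g(x)$. Write $x=p+\nu$ with $p\in P$, $\nu\in N$. By (2),
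$$|p|-c\le(g-y)(p)\le(g-y)(x)\le(g-y)(\nu)\le c-|\nu|,$$
so that $|x|\le2c$.

Let $\pi$ be the projection onto the closed ball with center $0$ and radius $2c+1$. For $|y|\le r$, the multimap
$$z\mapsto\pi(z)+A^{-1}\big(y-\partial f(\pi(z))\big)$$
has a bounded range, a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $z$. Setting $x:=\pi(z)$, we have $z=(1+t)x$ for some $t\ge0$, and $y\in\partial(f+tq_A)(x)$. Hence $|x|\le2c$, so that $z=x$ and $y\in\partial f(x)$.

*Step 3.* Let $f$ be a $K$-saddle function and let $y\in\partial_Kf(x)$. By Steps 1 and 2 there is $x'$ with $y+Ax-Ax'\in\partial f(x')$. Set $\varphi:=f+q_A-(y+Ax)$. For $w\in\{x,x'\}$, $p\in P$ and $\nu\in N$ we have
$$\varphi(w+p)\ge\varphi(w)+q_A(p),\qquad\varphi(w+\nu)\le\varphi(w)+q_A(\nu).$$
Choose $p,\nu$ such that $x'-x=p+\nu$. Evaluating $\varphi$ at $x+p=x'-\nu$ and at $x'-p=x+\nu$ and adding the resulting inequalities, we get $q_A(p)\le q_A(\nu)$. Thus $p=\nu=0$, $x'=x$ and $y\in\partial f(x)$. This proves (a).

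*Step 4.* Let $f\in\mathcal F_K$. For $y\in\partial f(x)$, relation (2) means that
$$\sup_{x+P}(y-f)=\langle x,y\rangle-f(x)=\inf_{x+N}(y-f).\tag{4}$$
Each translate of $P$ meets each translate of $N$, so that every infimum in (3) is at most every supremum. Hence $f$ is an Ekeland function, and $g:=f^E$ is given on all of $Y$ by the two expressions in (3).

For $y_i\in\partial f(x_i)$, $i=1,2$, pick $z\in(x_1+P)\cap(x_2+N)$. By (4) and (1),
$$g(y_2)-g(y_1)\le\langle z,y_2-y_1\rangle,\qquad|z-x_1|\le\gamma|x_2-x_1|.$$
In view of Step 2, $g$ is locally Lipschitzian.

Now let $a\in X$, $y\in Y$, $\eta\in N'$, and take $x$ with $y+\eta\in\partial f(x)$. Lemma 2.4 gives $z\in x+N$ with $z-a\in P\cap\eta^\perp$. By (4), $g(y+\eta)\le\langle z,y+\eta\rangle-f(z)$. This yields the first of the following inequalities, and the second is obtained in the same way:
$$\begin{aligned}g(y+\eta)-\langle a,\eta\rangle&\le\sup_{a+P}(y-f)\qquad\forall\eta\in N',\\ g(y+\eta)-\langle a,\eta\rangle&\ge\inf_{a+N}(y-f)\qquad\forall\eta\in P'.\end{aligned}\tag{5}$$

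When $y\in\partial f(a)$, both right hand sides equal $g(y)$, so that $a\in\partial_{K^{-1}}g(y)$. Such an $a$ exists for every $y$, hence $g$ is a $K^{-1}$-saddle function. Since the right hand sides of (5) are always finite, $g\in\mathcal F_{K^{-1}}$.

By (a) we have $(\partial f)^{-1}\subset\partial g$, whence $g^E=f$. Exchanging the roles of $K$ and $K^{-1}$, we get $(\partial g)^{-1}\subset\partial f$. Thus $f$ is a Legendre function and $(\mathcal F_K)^L=\mathcal F_{K^{-1}}$. Condition (F1) is now clear from Definition 3.1, and (F2) holds since $q_A\in\mathcal F_K$ for all $A\in K$. $\square$

For $P=X$ and $N=\{0\}$, relation (3) is the usual formula for the Fenchel conjugate.

### 3.2 From classes to cones

The converse rests on a regularizing effect of the Ekeland property.

**Lemma 3.3** *Let $g$ be a Legendre function such that $g+\frac\varepsilon2|\cdot|^2$ and $g-\frac\varepsilon2|\cdot|^2$ are Ekeland functions for all small $\varepsilon>0$. Then $g^L$ is differentiable and its derivative is locally Lipschitzian.*

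**Proof.** Given $r>0$, let $\ell$ be a Lipschitz rate of $g^L$ on the ball with center $0$ and radius $r+2$. Take a small $\varepsilon>0$ with $4\varepsilon\ell<1$. For $|y_0|\le r$ and $x_0\in\partial g^L(y_0)$, set
$$\theta(y):=g^L(y)-g^L(y_0)-\langle x_0,y-y_0\rangle+\frac1{2\varepsilon}|y-y_0|^2.$$
One has $\theta(y_0)=0$, and $\theta(y)>0$ when $|y-y_0|=1$. Hence $\theta$ attains its minimum over the closed unit ball around $y_0$ at an interior point $y_1$. Then $x_1:=x_0-\varepsilon^{-1}(y_1-y_0)$ belongs to $\partial g^L(y_1)$.

Thus $y_0+\varepsilon x_0=y_1+\varepsilon x_1$ is a subgradient of $g+\frac\varepsilon2|\cdot|^2$ at both $x_0$ and $x_1$. The Ekeland property reads
$$g^L(y_0)+\tfrac\varepsilon2|x_0|^2=g^L(y_1)+\tfrac\varepsilon2|x_1|^2,$$
that is, $\theta(y_1)=0$. So $\theta\ge0$ on the ball. Repeating the argument with $-\varepsilon$ and a maximum, we obtain
$$|g^L(y)-g^L(y_0)-\langle x_0,y-y_0\rangle|\le\frac1{2\varepsilon}|y-y_0|^2\qquad\text{for }|y-y_0|\le1.$$
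Therefore $g^L$ is locally semiconvex and semiconcave with a linear modulus. Such a function has a locally Lipschitzian derivative [3, Section 3.3]. $\square$

**Theorem 3.4** *For every Fenchel class $\mathcal F$ there is a Fenchel cone $K$ with the same signature such that all members of $\mathcal F$ are $K$-saddle functions.*

**Proof.** Let $\Omega$ be the interior of the set in (F2). The corresponding set for $\mathcal F^L$ is $\Omega^{-1}$. By (F1), Lemma 3.3 applies to $f+q_A$ for all $f\in\mathcal F$ and $A\in\Omega$.

Say that a symmetric operator $A$ is a *Hessian* of $f$ at $x$ if $\partial f(x)$ is a singleton $\{y\}$ and
$$\sup\{|y'-y-A\xi|:y'\in\partial f(x+\xi)\}=o(|\xi|).$$
Let $C$ be the set of all Hessians of members of $\mathcal F$. Translations allow one to take $x=0$, and Hessians at the same point add. Thus $C$ is a convex cone containing $\Omega$. Its interior is $K:=C+\Omega$, and $C\subset\operatorname{cl}K$. Define $C'$ and $K'$ from $\mathcal F^L$ in the same way.

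Let $A\in K$. It is a Hessian, at some $x$, of a function $g\in\mathcal F$ to which Lemma 3.3 applies. So $G:=(g^L)'=(\partial g)^{-1}$ is locally Lipschitzian. Let $\partial g(x)=\{y\}$ and $\xi:=G(y+\eta)-x$. Then $\xi=O(|\eta|)$, hence
$$\eta=A\xi+o(|\eta|).$$
It follows that $A$ is onto and that $G'(y)=A^{-1}$, so that $A^{-1}\in C'$. Since $K^{-1}$ is open, $K^{-1}\subset K'$. By symmetry equality holds. Thus $K$ is a Fenchel cone, and it contains $\Omega$.

Now let $f\in\mathcal F$, $B\in\Omega^{-1}$ and $f_t:=(f^L+tq_B)^L\in\mathcal F$ for $t>0$. By Lemma 3.3 and Rademacher's theorem, $f_t'$ is locally Lipschitzian and its derivative belongs to $C$ almost everywhere. The mollifications of $f_t$ then have their second derivatives in $\operatorname{cl}K$. Hence $f_t$ is a $K$-saddle function.

It remains to check that $f_t\to f$ pointwise as $t\to0_+$. Given $x$, for small $t$ the multimap $w\mapsto x-tB\partial f(w)$ sends the closed unit ball around $x$ into itself. By Kakutani's theorem there are $w_t$ in this ball and $y_t\in\partial f(w_t)$ with $x=w_t+tBy_t$. Then $x\in\partial(f^L+tq_B)(y_t)$, so that
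$$f_t(x)=\langle x,y_t\rangle-f^L(y_t)-tq_B(y_t)=f(w_t)+tq_B(y_t).$$
Since $(y_t)$ is bounded, $w_t\to x$ and $f_t(x)\to f(x)$. $\square$

By Theorem 3.2 (a), every Fenchel class is thus contained in the closure of some $\mathcal F_K$ for locally uniform convergence.

## 4 Fenchel classes and saddle functions

We say that a Fenchel cone of signature $(k,m)$ *splits* if $P$ contains a subspace $U$ of dimension $k$ and $N$ contains a subspace $V$ of dimension $m$. Then $X=U\oplus V$, and all $K$-saddle functions are saddle functions for this decomposition. Cones of definite forms obviously split, so that we suppose $k,m\ge1$ until Theorem 4.4.

### 4.1 Reduction to a minorization property

Call a finite function $h$ on a product of two spaces *even bisublinear* if it is sublinear in each variable and $h(-u,-w)=h(u,w)$. These are the support functions of the bounded odd fans of Ioffe [7]. In finite dimension they are continuous, being separately convex. Consider the following property, which is symmetric in $k$ and $m$:

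$(M_{k,m})$ *every even bisublinear function on $\mathbb R^k\times\mathbb R^m$ has a bilinear minorant.*

**Proposition 4.1** *If $(M_{k,m})$ holds, every Fenchel cone of signature $(k,m)$ splits. If it fails, there is a Fenchel cone $K$ of signature $(k,m)$ such that $P_K$ contains no subspace of dimension $k$.*

**Proof.** We start with some formulas. Write $X=U\times V$ and $Y=U^*\times V^*$, with $\dim U=k$ and $\dim V=m$. For $A$ of signature $(k,m)$, the form $q_A$ is negative definite on $V$ if, and only if, $q_{A^{-1}}$ is positive definite on $V^\perp=U^*$. This follows from Sylvester's law, since $V$ is the $q_A$-orthogonal of $A^{-1}(V^\perp)$. For such an $A$, set
$$F_A(u,w):=\max_{v\in V}\big(q_A(u,v)-\langle v,w\rangle\big)\qquad(u,w)\in U\times V^*.\tag{6}$$
It is a quadratic form, and $F_A(\cdot,0)$ and $F_A(0,\cdot)$ are positive definite. Computing the critical value of $y-q_A$ in two stages, we get
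$$q_{A^{-1}}(u^*,w)=\max_{u\in U}\big(\langle u,u^*\rangle-F_A(u,w)\big).\tag{7}$$
By biconjugation,
$$F_A(u,w)=\max_{u^*}\big(\langle u,u^*\rangle-q_{A^{-1}}(u^*,w)\big),\qquad q_A(u,v)=\min_w\big(F_A(u,w)+\langle v,w\rangle\big).\tag{8}$$

*Step 1.* Assume $(M_{k,m})$, and let $K$ be a Fenchel cone of signature $(k,m)$. Let $V$ be a subspace of dimension $m$ such that the set $K_V$ of $A\in K$ which are negative definite on $V$ is nonempty. We show that the forms $q_A$, $A\in K_V$, are nonnegative on a common subspace of dimension $k$.

Take any complement $U$ of $V$. By the preceding remarks, $K_V$ and $K_V^{-1}$ are convex cones. For $A,B\in K_V$ and $\lambda>0$, relations (6) and (8) give
$$\begin{aligned}F_{A+B}(u,w+w')&\le F_A(u,w)+F_B(u,w'),&F_{\lambda A}(u,\lambda w)&=\lambda F_A(u,w),\\ F_{(A^{-1}+B^{-1})^{-1}}(u+u',w)&\le F_A(u,w)+F_B(u',w),&F_{A/\lambda}(\lambda u,w)&=\lambda F_A(u,w).\end{aligned}$$
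Set $h:=\inf_{A\in K_V}F_A$. It is finite, since $F_A(u,w)+F_B(u,-w)\ge F_{A+B}(u,0)\ge0$. The displayed relations show that it is even bisublinear. So there is a linear map $T:U\to V$ with $h(u,w)\ge-\langle Tu,w\rangle$. By (8), all $q_A$ with $A\in K_V$ are nonnegative on the graph of $T$.

*Step 2.* Under the same assumptions, let $A_0\in K$, let $\mathcal A$ be a finite subset of $K$, and set $\mathcal A_t:=(1-t)A_0+t\mathcal A$. Let $J$ be the set of $t\in[0,1]$ such that the members of $\mathcal A_t$ are nonpositive on a common subspace of dimension $m$. It contains $0$, and it is closed by compactness of the Grassmannian.

Let $t\in J$, with associated subspace $V$. For small $\varepsilon>0$ one has $\mathcal A_t-\varepsilon I\subset K_V$. By Step 1, the members of $\mathcal A_t$ are positive definite on a common subspace of dimension $k$. The same is then true of $\mathcal A_s$ for $s$ close to $t$. Step 1 applied to $-K$ shows that $s\in J$. Thus $J$ is open in $[0,1]$, and $1\in J$.

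Since $\mathcal A$ is arbitrary, compactness gives a subspace $V\subset N$ of dimension $m$. Then $K_V=K$, and Step 1 shows that $K$ splits.

*Step 3.* Let $h$ be an even bisublinear function on $U\times V^*$ without bilinear minorant. Let $S(u)\subset V$ be the nonempty compact convex set with support function $h(u,\cdot)$. Introduce the closed cones
$$G:=\{(u,v):v\in S(u)\},\qquad G^\circ:=\{(u^*,w):-\langle u,u^*\rangle\le h(u,w)\ \ \forall u\in U\}.$$
The second is the dual of the first in the sense of [9]. One has $S(\lambda u)=\lambda S(u)$ for all real $\lambda$, and $|v|\le c|u|$ on $G$ for some $c$. Set
$$\begin{aligned}K&:=\{A:\ q_A>0\text{ on }G\setminus\{0\},\ \ q_A<0\text{ on }V\setminus\{0\}\},\\ K'&:=\{B:\ q_B>0\text{ on }U^*\setminus\{0\},\ \ q_B<0\text{ on }G^\circ\setminus\{0\}\}.\end{aligned}$$
These are open convex cones, and the form $(c^2+1)|u|^2-|v|^2$ shows that $K$ is nonempty.

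Let $A\in K$. As $\max_vq_A(u,v)>0$ for $u\ne0$, the operator $A$ is invertible with signature $(k,m)$. Hence $q_{A^{-1}}$ is positive definite on $U^*$. Let $(u^*,w)\in G^\circ\setminus\{0\}$; note that $w\neq0$. For every $u$,
$$-h(u,-w)\le-\langle u,u^*\rangle\le h(u,w),$$
so that $\langle v,w\rangle=-\langle u,u^*\rangle$ for some $v\in S(u)$. For $u\ne0$ this gives
$$\langle u,u^*\rangle-F_A(u,w)\le-q_A(u,v)<0.$$
For $u=0$ the left hand side is $-F_A(0,w)$, which is also negative. By (7), $A^{-1}\in K'$.

The same argument applies to the function $(w,u)\mapsto h(-u,w)$. This substitution exchanges $G$ and $G^\circ$ and replaces $(K,K')$ with $(-K',-K)$. Therefore $K^{-1}=K'$, and $K$ is a Fenchel cone.

Let us check that $P_K=G$. The inclusion $G\subset P_K$ is clear. Let $(u_0,v_0)\notin G$. If $u_0=0$, all $q_A$ with $A\in K$ are negative at this point. Otherwise, choose a closed ball of $V$, with center $e$ and radius $r$, which contains $S(u_0)$ in its interior and does not contain $v_0$. For $s\in\mathbb R$ and $u'\perp u_0$ set
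$$q(su_0+u',v):=r^2s^2-|v-se|^2+\lambda|u'|^2.$$
This form is negative at $(u_0,v_0)$ and on $V\setminus\{0\}$. It is positive at the nonzero points of $G$ with $u'=0$. By compactness, it is positive on $G\setminus\{0\}$ when $\lambda$ is large. Thus $(u_0,v_0)\notin P_K$.

Finally, a subspace of dimension $k$ contained in $G$ would be the graph of a linear map $T$ with $\langle Tu,w\rangle\le h(u,w)$, which is excluded. $\square$

### 4.2 The critical dimension

We use the following result of Khovanskii and Novikov [8, Definition 1 and Theorem 1]. *Let $L$ be a line of $\mathbb{RP}^3$ and let $D$ be a closed set disjoint from $L$. Suppose that the sections of $D$ by the planes containing $L$ are convex, and that the complement of the projection of $D$ from any point of $L$ is an open convex subset of $\mathbb{RP}^2$. Then $D$ contains a projective line.* Here a convex set is a nonempty convex subset of some affine chart.

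**Lemma 4.2** *Property $(M_{k,m})$ holds if $\min(k,m)=1$ or if $k=m=2$.*

**Proof.** If $k=1$, take a linear minorant $\ell$ of $h(1,\cdot)$. By evenness, $u\ell(w)\le h(u,w)$ for all $u\in\mathbb R$. The case $m=1$ is symmetric.

If $k=m=2$, define $S$ and $G$ as in Step 3 above. Let $D$ and $L$ be the images of $G$ and $V$ in $\mathbb{RP}^3$. The sections of $D$ are the sets $S(u)$. The projection from a point of $L$ is induced by $(u,v)\mapsto(u,\langle v,w\rangle)$ for some $w\ne0$. It sends $G$ onto
$$\{(u,r):-h(-u,w)\le r\le h(u,w)\}.$$
The complement of this set is the union of the open convex cone $\{r>h(u,w)\}$ and of its opposite. Thus the quoted theorem applies, and $G$ contains a plane. This plane is the graph of a linear map $T$, and $\langle Tu,w\rangle\le h(u,w)$. $\square$

The remaining signatures are settled by an explicit computation.

**Lemma 4.3** *Property $(M_{k,m})$ fails if $\min(k,m)\ge2$ and $k+m\ge5$.*

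**Proof.** By symmetry and by composition with projections, it suffices to treat $(k,m)=(2,3)$. We use the operator $\mathcal D:=d^2/d\theta^2+1$ and the classical fact that, for a smooth $2\pi$-periodic $\kappa$, the function $re^{i\theta}\mapsto r\kappa(\theta)$ is sublinear on $\mathbb C$ if, and only if, $\mathcal D\kappa\ge0$.

For $u=e^{i\theta}$ and $w=(t,z)\in\mathbb R\times\mathbb C$, set
$$\tau:=z\bar u-tu=\rho e^{i\phi},\qquad\sigma:=\rho e^{3i\phi},\qquad\text{where }\rho:=|\tau|.$$
With $\varepsilon:=1/400$, let
$$h(u,w):=\rho+\varepsilon\operatorname{Re}(u^3z-u^2\sigma)+\frac\varepsilon2|w|,$$
and extend $h$ by positive homogeneity in $u\in\mathbb C$. This function is continuous, and $h(-u,-w)=h(u,w)$.

For fixed $u$, the map $w\mapsto\tau$ is linear. The function $\tau\mapsto\rho\,(1-\varepsilon\cos(3\phi+2\theta))$ is sublinear since $8\varepsilon\le1$. Thus $h(u,\cdot)$ is sublinear.

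Now fix $w$. By homogeneity and continuity we may suppose $|w|=1$ and $\Delta:=|z|^2-t^2\ne0$. Then $0<\rho\le\sqrt2$ for all $\theta$. Denoting derivatives in $\theta$ by primes, we have
$$\tau''=-\tau,\qquad\rho^2\phi'=-\Delta,\qquad i\tau'-\tau=2tu,\qquad z\bar\tau+t\tau=\Delta u.\tag{9}$$
Set $a:=\rho\phi'^2=\Delta^2/\rho^3$. The first three relations of (9) and the equality $\sigma=e^{2i\phi}\tau$ give
$$\mathcal D\rho=a,\qquad\mathcal D\sigma=-8ae^{3i\phi},\qquad i\sigma'-\sigma=2tue^{2i\phi}-2\phi'\sigma.$$
Since $\mathcal D(u^3z)=-8u^3z$ and $\mathcal D(u^2\sigma)=u^2\big(\mathcal D\sigma+4(i\sigma'-\sigma)\big)$, we get
$$\mathcal D(u^3z-u^2\sigma)=8u^2\big(ae^{3i\phi}+\phi'\sigma-u(z+te^{2i\phi})\big).$$
By (9), each of the last two terms in the parenthesis has modulus $|\Delta|/\rho=\sqrt{a\rho}$. Using $16\varepsilon\sqrt{a\rho}\le\frac12a+128\varepsilon^2\rho$, we obtain
$$\mathcal Dh\ge(1-8\varepsilon)a-16\varepsilon\sqrt{a\rho}+\frac\varepsilon2\ge\frac\varepsilon2-128\sqrt2\,\varepsilon^2>0.$$
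Thus $h$ is even bisublinear.

Let $u_1,\dots,u_5$ be the fifth roots of unity and let $w_j:=-(1,u_j^2)$. At these points $\tau=0$, so that
$$h(u_j,w_j)=\varepsilon\big(-1+\sqrt2/2\big)<0.$$
For a bilinear form $b$, the function $\theta\mapsto b(e^{i\theta},(1,e^{2i\theta}))$ contains only the frequencies $\pm1$ and $\pm3$. Hence $\sum_jb(u_j,w_j)=0$, and $b$ cannot minorize $h$. $\square$

We can now answer the question raised in the introduction.

**Theorem 4.4** *Let $k,m\ge0$ and $\dim X=k+m$.*

*(a) If $\min(k,m)\le1$ or $k=m=2$, then for every Fenchel class $\mathcal F$ of signature $(k,m)$ there is a decomposition $X=U\oplus V$ for which all members of $\mathcal F$ are saddle functions. In particular, this holds for every Fenchel class when $\dim X\le4$.*

*(b) For every other pair $(k,m)$, there is a Fenchel class of signature $(k,m)$ containing a function of class $C^\infty$ which is not a saddle function for any decomposition of $X$.*

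**Proof.** Assertion (a) follows from Theorem 3.4, Proposition 4.1 and Lemma 4.2.

For (b), Lemma 4.3 and Proposition 4.1 give a Fenchel cone $K$ such that $P_K$ contains no subspace of dimension $k$. By Theorem 3.2, $\mathcal F_K$ is a Fenchel class of signature $(k,m)$. By compactness of the Grassmannian, there are $A_1,\dots,A_r\in K$ which are not simultaneously nonnegative on any subspace of dimension $k$.

Choose a smooth path $A:\mathbb R\to K$ which is constant near $-\infty$ and near $+\infty$, and which takes each value $A_j$ on some open interval. For $\delta>0$ set
$$f(x):=q_{A(\delta\log|x|)}(x)\quad\text{for }x\ne0,\qquad f(0):=0.$$
This function is of class $C^\infty$ and quadratic outside a ball. Moreover $f''(x)=A(\delta\log|x|)+O(\delta)$ uniformly in $x\neq0$. For small $\delta$ the map $f''$ therefore takes its values in $K$, so that $f\in\mathcal F_K$. Each $A_j$ is a value of $f''$.

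Suppose $f$ is a saddle function for $X=U\oplus V$. The signature of $f''$ forces $\dim U\le k$ and $\dim V\le m$, hence $\dim U=k$. Since all the $A_j$ are nonnegative on $U$, we get a contradiction. $\square$

**Example 4.** On $\mathbb R^2\times\mathbb R^3$, let $S$ be the multimap whose support function is the function $h$ of Lemma 4.3, and let $K$ be the associated cone. We have seen that $P_K$ is the graph of $S$. Since adding $\lambda|u|^2$ with $\lambda>0$ preserves $K$, one has $N_K=\{0\}\times\mathbb R^3$. Thus the $K$-saddle functions are those which are concave in $v$ and convex in all directions $(u,v)$ with $v\in S(u)$. The class $\mathcal F_K$ is stable under the addition of any finite convex function of $u$, so that it also has nonsmooth members.

## 5 The Hopf formula and characteristics

According to [13, Definition 4.10], two functions $g,h$ are $\partial$-convolable when, for each $x$, the number $g(x_1)+h(x_2)$ is the same for all decompositions $x=x_1+x_2$ with $\partial g(x_1)\cap\partial h(x_2)\ne\varnothing$. This number is denoted by $(g\Box_\partial h)(x)$. The Clarke subdifferential is not additive in general, but it is additive on every Fenchel class.

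**Proposition 5.1** *Let $g,h$ belong to a Fenchel class $\mathcal F$. Then $\partial(g+h)=\partial g+\partial h$. Moreover $g$ and $h$ are $\partial$-convolable, every $x\in X$ has a decomposition as above, and*
$$g\Box_\partial h=(g^L+h^L)^L\in\mathcal F.$$

**Proof.** Let $K$ be given by Theorem 3.4. Adding the inequalities (2) gives $\partial_Kg+\partial_Kh\subset\partial_K(g+h)$. The sum rule then follows from Theorem 3.2 (a).

The same rule holds in $\mathcal F^L$. Hence $x\in\partial(g^L+h^L)(y)$ if, and only if, $x=x_1+x_2$ with $y\in\partial g(x_1)\cap\partial h(x_2)$. For every $x$ such a $y$ exists, since $g^L+h^L$ is a Legendre function. For any such decomposition,
$$g(x_1)+h(x_2)=\langle x,y\rangle-g^L(y)-h^L(y)=(g^L+h^L)^L(x).\qquad\square$$

Consider now the Hamilton-Jacobi equation
$$D_tu+H(D_xu)=0,\qquad u(\cdot,0)=g,$$
and the subjet $J^\partial g:=\{(w,y,g(w)):y\in\partial g(w)\}$. The characteristics issued from $(w,y,g(w))$ are the curves
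$$t\mapsto\big(w+tv,\ y,\ g(w)+t(\langle v,y\rangle-H(y))\big),\qquad v\in\partial H(y).\tag{10}$$
Propositions 6.3 and 7.1 of [13] each give one inclusion between the transported subjet and the subjet of the solution, under an assumption made at time $t$. In a Fenchel class equality holds at all times, as it does in the convex theory of [15].

**Proposition 5.2** *Let $\mathcal F$ be a Fenchel class, $g\in\mathcal F$ and $H\in\mathcal F^L$. For every $t>0$ the function*
$$u(\cdot,t):=(g^L+tH)^L=g\Box_\partial(tH)^L$$
*belongs to $\mathcal F$, and the characteristics (10) carry $J^\partial g$ onto $J^\partial u(\cdot,t)$. Moreover $s+H(y)=0$ for every Fréchet subgradient $(y,s)$ of $u$ at a point of $X\times(0,+\infty)$.*

**Proof.** By Proposition 5.1, the two expressions coincide and define a member of $\mathcal F$. The relation $y\in\partial u(\cdot,t)(x)$ is equivalent to $x\in\partial g^L(y)+t\partial H(y)$. This means that $x=w+tv$ with $y\in\partial g(w)$ and $v\in\partial H(y)$. In that case
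$$u(x,t)=\langle x,y\rangle-g^L(y)-tH(y)=g(w)+t(\langle v,y\rangle-H(y)),$$
which proves the assertion about subjets.

If $(y,s)$ is a Fréchet subgradient of $u$ at $(x,t)$, then $y\in\partial u(\cdot,t)(x)$. With $w,v$ as above, the function $r\mapsto u(w+rv,r)$ is affine on $(0,+\infty)$ with slope $\langle v,y\rangle-H(y)$. It admits $\langle v,y\rangle+s$ as a subgradient at $r=t$, whence $s=-H(y)$. $\square$

Applied to the classes of Theorem 4.4 (b), this gives a global theory of characteristics for initial data which are neither convex, nor concave, nor saddle functions in any linear coordinates.

## References

[1] Agrachev A.A., Topology of quadratic maps and Hessians of smooth maps, J. Soviet Math. 49 (1990), 990-1013.

[2] Anderson W.N. and Duffin R.J., Series and parallel addition of matrices, J. Math. Anal. Appl. 26 (1969), 576-594.

[3] Cannarsa P. and Sinestrari C., *Semiconcave Functions, Hamilton-Jacobi Equations, and Optimal Control*, Birkhäuser, Boston (2004).

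[4] Clarke F.H., *Optimization and Nonsmooth Analysis*, Wiley, New York (1983).

[5] Cohen N. and Lewkowicz I., A pair of matrices sharing common Lyapunov solutions: a closer look, Linear Algebra Appl. 360 (2003), 83-104.

[6] Ekeland I., Legendre duality in nonconvex optimization and calculus of variations, SIAM J. Control Optim. 15 (1977), 905-934.

[7] Ioffe A.D., Nonsmooth analysis: differential calculus of nondifferentiable mappings, Trans. Amer. Math. Soc. 266 (1981), 1-56.

[8] Khovanskii A. and Novikov D., Convex-concave body in $\mathbb{RP}^3$ contains a line, Geom. Funct. Anal. 13 (2003); arXiv:math/0203200.

[9] Khovanskii A. and Novikov D., $L$-convex-concave sets in real projective space and $L$-duality, Mosc. Math. J. 3 (2003); arXiv:math/0203203.

[10] Lasry J.-M. and Lions P.-L., A remark on regularization in Hilbert spaces, Israel J. Math. 55 (1986), 257-266.

[11] Limouzineau M., Operations on Legendrian submanifolds, arXiv:1611.06823.

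[12] Minty G.J., Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962), 341-346.

[13] Penot J.-P., Legendre functions and the theory of characteristics, preprint hal-00759367 (2012).

[14] Rockafellar R.T., *Convex Analysis*, Princeton University Press, Princeton (1970).

[15] Rockafellar R.T. and Wolenski P.R., Convexity in Hamilton-Jacobi theory. I: Dynamics and duality, SIAM J. Control Optim. 39 (2000), 1323-1350.
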